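\documentclass[draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\mb}[1]{{\boldsymbol{#1}}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\mi}{\mathsf{I}}
\newcommand{\kl}{\mathsf{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Exact Order of the Restricted Isometry Constant\\ in Random Mask Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an imaging system in which a scene of $L$ pixels is modulated by $K$ random sign masks, blurred, and sampled by $N$ sensors. Bahmani and Romberg proved that about $S\log L$ masks make this system a restricted isometry on $S$-sparse scenes. Their bound does not improve when sensors are added, and they left its sharpness open.

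We determine the expected restricted isometry constant of the column-normalized system up to absolute constants. The result holds for every blurring and subsampling operator, every sparsity level, and every $K\geq\log L$. The constant is of order $V/\sqrt{K}+U/K$, where $V$ and $U$ are two Gaussian averages that do not depend on $K$.

As a consequence, $K\gtrsim\delta^{-2}\left(\rho_S^2\log(e\rho^2/\rho_S^2)+\log L\right)$ masks give distortion $\delta$. Here $\rho$ is the norm of the normalized operator and $\rho_S\leq\sqrt{S}$ is its norm on $S$-sparse scenes. This condition is sharp in all of its parameters. We also find the best possible trade-off between masks and sensors at a fixed distortion. The proofs rest on a decomposition of an arbitrary random vector into pieces of small entropy whose entries are dominated by independent subgaussian variables.
\end{abstract}

\section{Introduction}\label{sec:Intro}

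This paper is about the number of exposures that a small sensor array needs in order to capture a sparse high-resolution image. In the architecture analyzed by Bahmani and Romberg \cite{BR}, each exposure multiplies the scene by a random mask. A lens then spreads the light over a few sensors. With one sensor this is the single-pixel camera \cite{Duarte}, and the reason to install more sensors is to take fewer exposures.

The existing guarantee for sparse scenes does not reflect this. Theorem 2 of \cite{BR} establishes the Restricted Isometry Property (RIP) for $S$-sparse scenes of $L$ pixels when the number of masks obeys
\begin{equation}
K\gtrsim\delta^{-2}\mu^2S\log L.\label{eq:old}
\end{equation}
Here $\delta$ controls the distortion and $\mu\geq1$ measures how unevenly the optics weigh the pixels. The number of sensors $N$ does not appear, and the conclusion of \cite{BR} notes that the bound may be pessimistic for this reason. We replace \eqref{eq:old} by matching upper and lower bounds that hold for each individual optical system.

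\subsection{Contributions}
\paragraph*{The order of the RIP constant} Theorem \ref{thm:main} gives the expected RIP constant up to absolute factors whenever $K\geq\log L$, together with a tail bound. The only assumption on the optics is that every pixel reaches some sensor.

\paragraph*{Sparse deconvolution} Theorem \ref{thm:explicit} turns this formula into a condition on two spectral norms. The condition is never more demanding than \eqref{eq:old}, and it can be smaller by a power of $L$. It cannot be improved in terms of these two norms.

\paragraph*{Masks versus sensors} Theorem \ref{thm:sensors} identifies the number of masks required by the best optical system with $N$ sensors. At fixed distortion it is of order $\log L+S\lambda^2/(N+\lambda)$, where $\lambda=\log(eL/S)$.

\subsection{Background and related work}
The proof of \eqref{eq:old} uses the chaining bound of Krahmer, Mendelson, and Rauhut \cite{KMR}. The same tool underlies the analysis of block diagonal matrices \cite{EYRW} and the multi-sensor theory of Chun and Adcock \cite{CA}, which is the closest later work that we know of. Random mask imaging is their identical sampling model with diagonal sensor profiles. They show that additional sensors help when the sparsity basis is suitably incoherent. In the pixel basis, however, \cite[Theorem 2.12]{CA} gives $K\gtrsim\delta^{-2}S\log(2L/S)$ for normalized optics, regardless of $N$.

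The measurement matrix is also a Khatri--Rao product of a sign matrix and a fixed matrix. The RIP bounds of \cite{KM} for such products need at least $S$ rows in each factor. When both factors are random, the results of \cite{ALPT} on subexponential columns apply and lead to about $S\log^2(eL/S)$ measurements in total; see also \cite{FJ}. They do not cover a prescribed blur.

More is known without the sparsity constraint. The problem is then one of masked covariance estimation \cite{LV,CGT}, and sharp matrix concentration inequalities are available \cite{BvH}. The limit $S=L$, $K\to\infty$ of Theorem \ref{thm:main} is the theorem of Lata{\l}a, van Handel, and Youssef \cite{LvHY} on Gaussian matrices with a variance profile. A proof of that theorem without trace moments was given in \cite{LS}, and our quantity $V$ is a sparse version of an average used in \cite{vH}. These results control a single operator norm. A union bound over the $\binom{L}{S}$ supports brings back the term $S\log(eL/S)$ that we wish to remove.

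Our proof treats the worst sparse scene as a random vector and measures what it reveals about the masks. Bounding a selection effect by information goes back to \cite{RZ}, and a multiscale version appears in \cite{AAV}. We refine partitions by an energy increment, as in regularity lemmas \cite{Tao} and in the decomposition of measures into concentrated pieces \cite{Austin}. The idea of resampling from a posterior distribution comes from the proof of the spread lemma in \cite{MNSZ}. Related Bayesian arguments for linear processes appear in \cite{Zadik,LZ}, and representations of subgaussian vectors by sums of Gaussian vectors are studied in \cite{Song}. The new ingredient is Lemma \ref{lem:decomp}, which dominates all scales at once by a single vector with independent entries.

\subsection{Organization of the paper}
Section \ref{sec:Setup} describes the model. Section \ref{sec:Main} states the three theorems and compares them with \eqref{eq:old}. Section \ref{sec:Conclusion} lists the questions that remain. The appendices contain the proofs.

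\subsection{Notation}
Bold letters denote vectors and matrices. The entries of $\mb{v}$ are $v(i)$, and $\mb{D}_{\mb{v}}$ is the diagonal matrix with these entries. Absolute values of vectors and inequalities between vectors are understood entrywise. We write $\norm{\cdot}$ for the operator norm and $\mc{D}_{S,L}$ for the set of $S$-sparse unit vectors in $\R^L$. For a symmetric matrix $\mb{A}$,
\[
\norm{\mb{A}}_{(S)}:=\max_{\mb{x}\in\mc{D}_{S,L}}\left|\mb{x}^\T\mb{A}\mb{x}\right|
\]
is the largest norm of an $S\times S$ principal submatrix. The vector $\mb{\gamma}$ is standard Gaussian in $\R^L$. Shannon entropy, mutual information, and relative entropy are denoted by $\ent$, $\mi$, and $\kl$. All logarithms are natural. The letters $c$ and $C$ denote positive absolute constants. We write $f\lesssim g$ for $f\leq Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$.

\section{Problem Setup}\label{sec:Setup}

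We use the model of \cite{BR}. A known matrix $\mb{G}\in\R^{N\times L}$ represents the lens and the sensors. The masks $\mb{\phi}_1,\dotsc,\mb{\phi}_K\in\{\pm1\}^L$ consist of independent uniform signs. A scene $\mb{x}^\star$ produces the data
\[
\mb{y}=\mb{H}\mb{x}^\star,\qquad
\mb{H}=\begin{bmatrix}\mb{G}\mb{D}_{\mb{\phi}_1}\\ \vdots\\ \mb{G}\mb{D}_{\mb{\phi}_K}\end{bmatrix}.
\]
Let $\theta(i)$ be the Euclidean norm of the $i$-th column of $\mb{G}$. We assume $\theta(i)>0$, since otherwise pixel $i$ is invisible. These gains are known, so we divide them out and put
\[
\overline{\mb{G}}:=\mb{G}\mb{D}_{\mb{\theta}}^{-1},\qquad
\overline{\mb{H}}:=K^{-1/2}\mb{H}\mb{D}_{\mb{\theta}}^{-1},\qquad
\mb{B}:=\overline{\mb{G}}^\T\overline{\mb{G}}-\mb{I}.
\]
The columns $\mb{g}_1,\dotsc,\mb{g}_L$ of $\overline{\mb{G}}$ are unit vectors. The matrix $\mb{B}$ has zero diagonal, and for $i\neq j$ its entry $B_{ij}=\langle\mb{g}_i,\mb{g}_j\rangle$ is the crosstalk between two pixels.

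Throughout the paper $2\leq S\leq L$. The RIP constant of $\overline{\mb{H}}$ is
\begin{equation}
\delta_S:=\big\Vert\overline{\mb{H}}^\T\overline{\mb{H}}-\mb{I}\big\Vert_{(S)}=\frac{\norm{\mb{X}}_{(S)}}{K},
\qquad\text{where}\quad\mb{X}:=\sum_{k=1}^K\mb{D}_{\mb{\phi}_k}\mb{B}\mb{D}_{\mb{\phi}_k}.\label{eq:X}
\end{equation}
Equivalently, $\delta_S$ is the least number such that every $S$-sparse $\mb{x}$ satisfies
\begin{equation}
(1-\delta_S)\norm{\mb{D}_{\mb{\theta}}\mb{x}}_2^2\leq\frac{\norm{\mb{H}\mb{x}}_2^2}{K}\leq(1+\delta_S)\norm{\mb{D}_{\mb{\theta}}\mb{x}}_2^2.\label{eq:rip}
\end{equation}
The corresponding estimator is the weighted $\ell_1$-minimization
\begin{equation}
\widehat{\mb{x}}:=\argmin_{\mb{x}}\norm{\mb{D}_{\mb{\theta}}\mb{x}}_1\quad\text{subject to}\quad\mb{H}\mb{x}=\mb{y}.\label{eq:l1}
\end{equation}

\section{Main Results}\label{sec:Main}

For $\mb{v}\in\R^L$ define
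\[
\nu_j(\mb{v}):=\max_{T\ni j,\ |T|\leq S}\Big(\sum_{i\in T}B_{ij}^2v(i)^2\Big)^{1/2},\qquad
F_1(\mb{v}):=\max_j\nu_j(\mb{v}),\qquad
F_2(\mb{v}):=\norm{\mb{D}_{\mb{v}}\mb{B}\mb{D}_{\mb{v}}}_{(S)}.
\]
The results are stated in terms of
\[
V:=\E F_1(\mb{\gamma}),\qquad U:=\E F_2(\mb{\gamma}),\qquad\beta:=\max_{i,j}|B_{ij}|\leq1.
\]
Both averages give every pixel an independent Gaussian weight. The first measures the largest crosstalk that one pixel can receive from $S-1$ others. The second measures the largest collective crosstalk within a group of $S$ pixels. Considering only a largest entry of $\mb{B}$ shows that $V\geq\beta/2$ and $U\geq\beta/2$.

\subsection{The Restricted Isometry Constant}

\begin{theorem}[Order of the RIP constant]\label{thm:main}
For every $\mb{G}$ with nonzero columns, every $2\leq S\leq L$, and every $K\geq\log L$,
\begin{equation}
\E\,\delta_S\asymp\frac{V}{\sqrt{K}}+\frac{U}{K}.\label{eq:main}
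\end{equation}
Furthermore, for $0<t\leq K$, with probability at least $1-e^{-t}$ we have
\begin{equation}
\delta_S\lesssim\frac{V+\beta\sqrt{t}}{\sqrt{K}}+\frac{U}{K}.\label{eq:tail}
\end{equation}
\end{theorem}

For $\delta\in(0,1)$, let $K_\star(\delta)$ be the least integer $K\geq\log L$ for which $\E\,\delta_S\leq\delta$. Theorem \ref{thm:main} determines this number for every optical system:
\begin{equation}
K_\star(\delta)\asymp\log L+\frac{V^2}{\delta^2}+\frac{U}{\delta}.\label{eq:Kstar}
\end{equation}

\begin{remark}
The lower bound in \eqref{eq:main} is not caused by rare masks. By fact (F2) of Appendix \ref{app:main} and the Paley--Zygmund inequality, $\delta_S\geq\frac12\E\,\delta_S$ with probability at least $c$.
\end{remark}

\subsection{Sparse Deconvolution by $\ell_1$-Minimization}

The next theorem gives a simpler sufficient condition. It involves only
\[
\rho:=\big\Vert\overline{\mb{G}}\big\Vert\qquad\text{and}\qquad\rho_S:=\max_{\mb{x}\in\mc{D}_{S,L}}\big\Vert\overline{\mb{G}}\mb{x}\big\Vert_2,
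\]
which satisfy $1\leq\rho_S^2\leq\min\{S,\rho^2\}$ and $\rho^2\leq L$.

\begin{theorem}[RIP from two spectral norms]\label{thm:explicit}
Let $\delta\in(0,1)$ and suppose that
\begin{equation}
K\geq C\delta^{-2}\left(\rho_S^2\log\frac{e\rho^2}{\rho_S^2}+\log L\right).\label{eq:explicit}
\end{equation}
Then $\E\,\delta_S\leq\delta$, and $\delta_S\leq\delta$ with probability at least $1-e^{-c\delta^2K}$.

Conversely, for every divisor $b\geq2$ of $L$ there is a matrix $\mb{G}$ with $\rho^2=b$ and $\rho_S^2=\min\{S,b\}$ for which $K_\star(\delta)$ is comparable to the right-hand side of \eqref{eq:explicit}, for all $S$ and $\delta$.
\end{theorem}

\begin{corollary}
If $K\geq C\left(\rho_S^2\log(e\rho^2/\rho_S^2)+\log L\right)$, then with probability at least $1-e^{-cK}$ the program \eqref{eq:l1} recovers every $S$-sparse scene.
\end{corollary}
\begin{proof}
Let $S'=\min\{2S,L\}$. Since $\rho_S^2\leq\rho_{S'}^2\leq2\rho_S^2$, Theorem \ref{thm:explicit} gives $\delta_{S'}\leq0.4<\sqrt2-1$ with the stated probability. Under this condition, $\ell_1$-minimization with the matrix $\overline{\mb{H}}$ recovers every $S$-sparse vector \cite{Candes}. The program \eqref{eq:l1} is this minimization in the variable $\mb{D}_{\mb{\theta}}\mb{x}$.
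\end{proof}

\begin{remark}
The function $r\mapsto r\log(eL/r)$ increases on $[1,L]$, so the bracket in \eqref{eq:explicit} is at most $2S\log(eL/S)$. The parameter in \eqref{eq:old} is $\mu=\max_i\theta(i)^2/\min_i\theta(i)^2$. Applying Theorem \ref{thm:explicit} with $\delta/\mu$ in place of $\delta$ and using \eqref{eq:rip} therefore recovers \cite[Theorem 2]{BR}, including its probability bound. The weights in \eqref{eq:l1} also remove the requirement that $\mu$ be close to one for recovery.
\end{remark}

\begin{remark}
Suppose that each sensor sees at most $b$ pixels, as with a compactly supported blur. The Cauchy--Schwarz inequality gives $\rho^2\leq b$. With $s=\min\{S,b\}$, on the order of $s\log(eb/s)+\log L$ masks then suffice at fixed distortion. Theorems 1 and 2 of \cite{BR} together give $s\log L$. For a wide blur the gain can be much larger. If $N=S=\sqrt{L}$ and $\rho_S^2\lesssim\log L$, then $\log^2L$ masks suffice, while both theorems of \cite{BR} ask for at least $\sqrt{L}\log L$.
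\end{remark}

\subsection{Trading Masks for Sensors}

\begin{theorem}[Optimal dependence on the number of sensors]\label{thm:sensors}
Let $\delta\in(0,1)$ and $\lambda:=\log(eL/S)$. Every $\mb{G}\in\R^{N\times L}$ with nonzero columns has
\begin{equation}
K_\star(\delta)\gtrsim\log L+\frac{S\lambda^2}{N+\lambda}.\label{eq:sensors}
\end{equation}
For some $\mb{G}\in\{\pm1\}^{N\times L}$, the number $K_\star(\delta)$ is at most $C\delta^{-2}$ times the right-hand side.
\end{theorem}

\begin{remark}
As far as the RIP is concerned, no design with at most $\lambda$ sensors beats the single-pixel camera by more than a constant factor. Beyond that point the number of masks can fall in proportion to $1/N$, down to $\log L$. For random $\mb{G}$, the achievability of this rate at fixed $\delta$ can also be deduced from \cite{ALPT}. The main content of Theorem \ref{thm:sensors} is that no other $\mb{G}$ does better.
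\end{remark}

\section{Conclusion}\label{sec:Conclusion}

We found the order of the RIP constant in random mask imaging for arbitrary optics. From it we derived a sharp spectral condition on the number of masks and the best trade-off between masks and sensors.

Three questions are not settled here. The formula \eqref{eq:main} is proved only for $K\geq\log L$. With fewer masks, sums of signs no longer reproduce the Gaussian tails that enter $V$ and $U$. Like \cite[Theorem 2]{BR}, our results concern sparsity in the pixel basis, and a two-sided formula for other bases would be useful. Finally, our lower bounds apply to the RIP, which is only a sufficient condition for recovery. They do not exclude the success of \eqref{eq:l1} with fewer masks.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the following published results.
\begin{itemize}
\item[(F1)] (Talagrand \cite{Tal}) Every probability measure $Q$ on $\R^L$ admits a coupling of $\mb{v}\sim Q$ with $\mb{\gamma}$ such that $\E\norm{\mb{v}-\mb{\gamma}}_2^2\leq2\,\kl\left(Q\,\Vert\,\mc{N}(\mb{0},\mb{I})\right)$.
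\item[(F2)] (Moment equivalence \cite[Section 3.2]{dlPG}) If $Z$ is the norm of a polynomial of degree at most two in independent uniform signs, with coefficients in a normed space, then $(\E Z^2)^{1/2}\lesssim\E Z$.
\item[(F3)] (Chevet's inequality \cite[Theorem 8.7.1]{Ver}) If $\mb{\Psi}$ is an $n\times L$ matrix of independent uniform signs and $\mc{W}\subset\R^L$ is bounded, then
\[
\E\sup_{\mb{w}\in\mc{W}}\norm{\mb{\Psi}\mb{w}}_2\lesssim\sqrt{n}\sup_{\mb{w}\in\mc{W}}\norm{\mb{w}}_2+\E\sup_{\mb{w}\in\mc{W}}\langle\mb{w},\mb{\gamma}\rangle.
\]
\item[(F4)] (Boucheron, Lugosi, and Massart \cite[Theorem 17]{BLM}) Let $\mc{M}$ be a compact set of symmetric matrices with zero diagonal and norm at most $\beta$. Let $\mb{\phi}$ be a vector of independent uniform signs, $Z=\sup_{\mb{M}\in\mc{M}}\mb{\phi}^\T\mb{M}\mb{\phi}$, and $Y=\sup_{\mb{M}\in\mc{M}}\norm{\mb{M}\mb{\phi}}_2$. Then for $t>0$, with probability at least $1-e^{-t}$, we have $Z\leq\E Z+C\big(\sqrt{t\,\E Y^2}+\beta t\big)$.
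\end{itemize}

Let $\mb{\psi}_i:=(\phi_1(i),\dotsc,\phi_K(i))$ collect the signs applied to pixel $i$, so that $X_{ij}=B_{ij}\langle\mb{\psi}_i,\mb{\psi}_j\rangle$. Let $\overline{\mb{\phi}}:=K^{-1/2}\sum_k\mb{\phi}_k$.

\subsection{A comparison lemma}

Call a continuous function $F:\R^L\to[0,\infty)$ \emph{admissible} if it is even and convex in each coordinate separately, and homogeneous of degree $r\in\{1,2\}$. The functions $\nu_j$ and $F_1$ are admissible. So is $F_2$. Indeed, $\mb{D}_{\mb{v}}\mb{B}\mb{D}_{\mb{v}}$ is affine in each $v(i)$ because $\mb{B}$ has zero diagonal, and changing the sign of $v(i)$ conjugates it by a diagonal sign matrix. Part (a) below is a form of the usual contraction principle.

\begin{lemma}\label{lem:compare}
Let $F$ be admissible of degree $r$.

(a) Suppose that $\mb{\xi}$ and $\mb{\xi}'$ each have independent entries. Suppose that $\Pb(|\xi(i)|>t)\leq a\,\Pb(b|\xi'(i)|>t)$ for all $i$ and all $t\geq0$, where $a\geq1$ and $b>0$. Then $\E F(\mb{\xi})\leq(ab)^r\,\E F(\mb{\xi}')$.

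(b) If $K\geq\log L$ and $F(\mb{v})\leq2\norm{\mb{v}}_2^r\,\E F(\mb{\gamma})$ for all $\mb{v}$, then $\E F(\mb{\gamma})\lesssim\E F(\overline{\mb{\phi}})$.
\end{lemma}
\begin{IEEEproof}
(a) Let $f$ be even and convex on $\R$, and put $f_0=f-f(0)$. Integrating the tail inequality and then using convexity gives
\[
\E f_0(\xi(i))\leq a\,\E f_0(b\xi'(i))\leq\E f_0(ab\xi'(i)).
\]
Take $\mb{\xi}$ and $\mb{\xi}'$ independent, and use this inequality to replace $\xi(i)$ by $ab\xi'(i)$ one coordinate at a time.

(b) Fix $0\leq t<6\sqrt{K}$ and let $n=\lfloor t^2/36\rfloor+1\leq K$. Divide the $K$ signs of pixel $i$ into $n$ groups, each of size at least $K/(2n)$. By symmetry and the Paley--Zygmund inequality, a sum of $j$ signs is at least $\sqrt{j}/2$ with probability at least $3/32>e^{-3}$. If this happens in every group, then $\overline{\phi}(i)\geq\sqrt{n/8}>t/17$. Hence
\[
\Pb\big(17|\overline{\phi}(i)|>t\big)\geq e^{-3-t^2/12}\geq e^{-3}\,\Pb(|\gamma(i)|>t).
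\]
Let $\widetilde{\gamma}(i)=\min\{|\gamma(i)|,6\sqrt{K}\}$. Part (a) gives $\E F(\widetilde{\mb{\gamma}})\lesssim\E F(\overline{\mb{\phi}})$. We have $F(\mb{\gamma})=F(\widetilde{\mb{\gamma}})$ outside an event of probability at most $Le^{-18K}\leq L^{-17}$. Since $\E\norm{\mb{\gamma}}_2^{2r}\leq3L^2$, the Cauchy--Schwarz inequality gives
\[
\E F(\mb{\gamma})\leq\E F(\widetilde{\mb{\gamma}})+2\sqrt3\,L^{-15/2}\,\E F(\mb{\gamma})\leq\E F(\widetilde{\mb{\gamma}})+\tfrac12\E F(\mb{\gamma}),
\]
and the claim follows.
\end{IEEEproof}

\subsection{A decomposition of random vectors}

The two lemmas of this subsection do not involve the imaging system. The first treats a single scale.

\begin{lemma}\label{lem:single}
For every $\varepsilon\in(0,1)$ there is $a=a(\varepsilon)\geq1$ with the following property. Let $\mb{u}$ and $\mb{\zeta}$ be random vectors in $\R^L$ on a finite probability space. Suppose that $\E\mb{\zeta}=\mb{0}$, that $0\leq u(i)\leq1+\zeta(i)$ for all $i$, and that
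\begin{equation}
\norm{\E[\mb{\zeta}\mid A]}_2^2\leq\log\frac{e}{\Pb(A)}\quad\text{whenever }\Pb(A)>0.\label{eq:regular}
\end{equation}
Then an extension of the space carries a standard Gaussian vector $\mb{\gamma}$ such that
\begin{equation}
\E\sum_iu(i)^2\,\ind\{u(i)>a(1+|\gamma(i)|)\}\leq\varepsilon^2\,\E\norm{\mb{u}}_2^2.\label{eq:single}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a unit vector $\mb{v}$ and $t>0$, applying \eqref{eq:regular} to $A=\{\langle\mb{v},\mb{\zeta}\rangle\geq t\}$ gives $\Pb(A)\leq e^{1-t^2}$. Since $\mb{\zeta}$ is centered, there is an absolute constant $C_0$ with $\E e^{\langle\mb{v},\mb{\zeta}\rangle}\leq e^{C_0\norm{\mb{v}}_2^2}$ for all $\mb{v}\in\R^L$. For any probability measure $Q$ on the same space, the variational formula for relative entropy gives $\langle\mb{v},\E_Q\mb{\zeta}\rangle\leq\kl(Q\Vert\Pb)+C_0\norm{\mb{v}}_2^2$. Optimizing over $\mb{v}$, we get
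\begin{equation}
\norm{\E_Q\mb{\zeta}}_2^2\leq4C_0\,\kl(Q\Vert\Pb).\label{eq:DV}
\end{equation}

Let $\omega$ denote the sample point and let $s\in(0,1)$. Consider the observation $\mb{o}=s\mb{u}+\mb{\gamma}'$, where $\mb{\gamma}'$ is standard Gaussian and independent of $\omega$. Then
\[
\mi(\omega;\mb{o})\leq\E\,\kl\big(\mc{N}(s\mb{u},\mb{I})\,\Vert\,\mc{N}(\mb{0},\mb{I})\big)=\tfrac12s^2\,\E\norm{\mb{u}}_2^2.
\]
Put $\widehat{\mb{\zeta}}=\E[\mb{\zeta}\mid\mb{o}]$. Applying \eqref{eq:DV} to the law of $\omega$ given $\mb{o}$ and averaging yields $\E\Vert\widehat{\mb{\zeta}}\Vert_2^2\leq2C_0s^2\,\E\norm{\mb{u}}_2^2$.

Draw $\mb{u}'$ from the law of $\mb{u}$ given $\mb{o}$, conditionally independently of $\omega$, and set $\mb{\gamma}=\mb{o}-s\mb{u}'$. The pairs $(\mb{u}',\mb{o})$ and $(\mb{u},\mb{o})$ have the same law, so $\mb{\gamma}$ is standard Gaussian. Moreover, $s(\mb{u}-\mb{u}')=\mb{\gamma}-\mb{\gamma}'$.

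Take $a=2/s^2$. If $u(i)>a(1+|\gamma(i)|)$ and $|\gamma'(i)|\leq1/s$, then
\[
|u(i)-u'(i)|\leq s^{-2}(1+|\gamma(i)|)<u(i)/2,
\]
and hence $u(i)^2\leq2u(i)u'(i)$. The event $|\gamma'(i)|>1/s$ is independent of $\mb{u}$ and has probability at most $s^2$. We also have $u'(i)\geq0$ and $\E[u'(i)\mid\omega,\mb{o}]\leq1+\widehat{\zeta}(i)$. The left-hand side of \eqref{eq:single} is therefore at most
\[
s^2\,\E\norm{\mb{u}}_2^2+2\,\E\sum_iu(i)\ind\{u(i)>a\}\big(1+\widehat{\zeta}(i)\big)
\leq\Big(s^2+\frac2a+2s\sqrt{2C_0}\Big)\E\norm{\mb{u}}_2^2.
\]
A sufficiently small $s=s(\varepsilon)$ gives \eqref{eq:single}.
\end{IEEEproof}

\begin{lemma}[Multiscale decomposition]\label{lem:decomp}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon\geq1$ with the following property. Let $\mb{x}$ be a random vector in $\R^L$ on a finite probability space, with $\norm{\mb{x}}_2\leq1$. Then an extension of the space carries finitely valued random vectors $\mb{z}_1,\dotsc,\mb{z}_n$ with disjoint supports, and a vector $\mb{\xi}$ with independent positive entries, such that:
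\begin{itemize}
\item[(i)] the sum $\mb{z}=\sum_l\mb{z}_l$ satisfies $|\mb{z}|\leq|\mb{x}|$ and $(\E\norm{\mb{x}-\mb{z}}_2^2)^{1/2}\leq3\varepsilon$;
\item[(ii)] $\sum_{l=1}^n4^{-l}\,\ent(\mb{z}_1,\dotsc,\mb{z}_l)\leq5\varepsilon^{-2}$;
\item[(iii)] $|\mb{z}_l|\leq2^{-l}\mb{\xi}$ for all $l$, and $\Pb(\xi(i)>t)\leq C_\varepsilon\Pb(C_\varepsilon|\gamma(i)|>t)$ for all $i$ and $t\geq0$.
\end{itemize}
The vector $\mb{\xi}$ is in general dependent on $\mb{x}$.
\end{lemma}
\begin{IEEEproof}
We may assume that every point of the sample space $\Omega$ has positive probability.

\emph{Step 1: a sequence of partitions.} We maintain a partition of $\Omega$. Each cell carries a set of \emph{recorded} coordinates, which its subcells inherit. We start from $\mc{P}_0=\{\Omega\}$ with nothing recorded. At stage $l=1,2,\dotsc$ we apply the following two moves, in any order, until neither is possible.
\begin{itemize}
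\item \emph{Split.} Suppose that a cell $P$ has a subset $A$ with $p=\Pb(A\mid P)\in(0,1)$ and
\[
4^l\,\big\Vert\E[|\mb{x}|\mid A]-\E[|\mb{x}|\mid P]\big\Vert_2^2>\log(e/p).
\]
Replace $P$ by $A$ and $P\setminus A$.
\item \emph{Record.} Suppose that $i$ is not recorded on a cell $P$ and that $\E[|x(i)|\mid P]>2^{-l}$. On $P$, let $w_l(i)$ be $x(i)$ rounded toward zero to a multiple of $\varepsilon2^{-l}$. Mark $i$ as recorded on $P$, and divide $P$ according to the value of $w_l(i)$.
\end{itemize}
Each stage ends because $\Omega$ and $L$ are finite. Let $\mc{P}_l$ be the partition at the end of stage $l$, and set the unassigned entries of $\mb{w}_l$ to zero. Then $\mb{w}_l$ is constant on the cells of $\mc{P}_l$, and the vectors $\mb{w}_l$ have disjoint supports. We stop after a stage $n$ such that $2^{-n}<\Pb(\{\omega\})|x(i)(\omega)|$ whenever $x(i)(\omega)\neq0$. By then every nonzero entry of $\mb{x}$ has been recorded.

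Neither move is possible for $\mc{P}_0$ with $l=0$. Indeed, $|x(i)|\leq1$. Also, two nonnegative vectors in the unit ball are at distance at most $\sqrt2$, so the squared norm in the first move is at most $2(1-p)^2\leq2-p\leq\log(e/p)$.

Let $h_l$ be the entropy of $\mc{P}_l$, with $h_l=0$ for $l\leq0$. Define the cost of a move at stage $l$ as $4^{-l}$ times the entropy that it adds to the partition. Define the energy of a partition $\mc{P}$ as $\E\Vert\E[|\mb{x}|\mid\mc{P}]\Vert_2^2$. The energy lies in $[0,1]$ and never decreases under refinement.

A split adds entropy at most $\Pb(P)\,p\log(e/p)$. It adds energy at least $\Pb(P)\,p\,\Vert\E[|\mb{x}|\mid A]-\E[|\mb{x}|\mid P]\Vert_2^2$, which exceeds its cost. Thus all splits together cost at most $1$.

When $i$ is recorded on $P$ at stage $l$, Jensen's inequality gives
\begin{equation}
4^{-l}\,\Pb(P)\leq\E[x(i)^2\ind_P].\label{eq:record}
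\end{equation}
Each pair $(i,\omega)$ is recorded at most once, so the right-hand sides sum to at most $1$ over all such moves. An integer random variable $J$ has entropy at most $1+\E J^2$, because $\sum_{j\in\mathbb{Z}}e^{-1-j^2}\leq1$. Taking $J=2^lw_l(i)/\varepsilon$ conditionally on $P$, we see that the move costs at most $(1+\varepsilon^{-2})\E[x(i)^2\ind_P]$. Consequently,
\begin{equation}
\sum_{l=1}^n4^{-l}h_l\leq\frac43\sum_{l=1}^n4^{-l}(h_l-h_{l-1})\leq\frac43(2+\varepsilon^{-2})\leq4\varepsilon^{-2}.\label{eq:hl}
\end{equation}
Let $n_l$ be the random number of coordinates recorded at stage $l$. From \eqref{eq:record} we also obtain
\begin{equation}
\sum_l4^{-l}\,\E n_l\leq1,\qquad
\E\Big\Vert\mb{x}-\sum_l\mb{w}_l\Big\Vert_2^2\leq\varepsilon^2\sum_l4^{-l}\,\E n_l\leq\varepsilon^2.\label{eq:round}
\end{equation}

\emph{Step 2: a Gaussian vector for each stage.} Let $\omega_l$ be the cell of $\mc{P}_l$ that contains the sample point, with $\omega_l=\Omega$ for $l\leq0$. Put $\mb{u}_l=2^{l-1}|\mb{w}_l|$. Condition on a cell $P\in\mc{P}_{l-1}$. Set $\zeta(i)=0$ if $i$ was recorded on $P$ before stage $l$, and otherwise set
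\[
\zeta(i)=2^{l-1}\big(|x(i)|-\E[|x(i)|\mid P]\big).
\]
No split was possible at the end of stage $l-1$, so \eqref{eq:regular} holds conditionally on $P$. No recording was possible either, so $0\leq u_l(i)\leq1+\zeta(i)$.

Apply Lemma \ref{lem:single} on each cell $P$. This gives a joint law $\pi_l$ for a pair $(\omega_l,\mb{\gamma}_l)$ in which $\mb{\gamma}_l$ is standard Gaussian, is independent of $\omega_{l-1}$, and satisfies
\begin{equation}
\E\sum_iw_l(i)^2\,\ind\{u_l(i)>a(1+|\gamma_l(i)|)\}\leq\varepsilon^2\,\E\norm{\mb{w}_l}_2^2.\label{eq:stage}
\end{equation}

\emph{Step 3: a bounded number of Gaussian vectors for all stages.} Fix an integer $m\geq1$, to be chosen below. Let $\mb{\gamma}^{(1)},\dotsc,\mb{\gamma}^{(m)}$ be independent standard Gaussian vectors, with superscripts read modulo $m$. We generate $\omega_1,\dotsc,\omega_n$ from them in order.

Suppose that $\omega_{l-1}$ has been generated with its correct law. Apply (F1) to the conditional law of $\mb{\gamma}^{(l)}$ given $\omega_{l-1}$. Using only $(\omega_{l-1},\mb{\gamma}^{(l)})$ and fresh randomness, we obtain a standard Gaussian vector $\mb{\gamma}_l$ that is independent of $\omega_{l-1}$ and satisfies
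\[
\E\big\Vert\mb{\gamma}_l-\mb{\gamma}^{(l)}\big\Vert_2^2\leq2\,\mi\big(\mb{\gamma}^{(l)};\omega_{l-1}\big).
\]
With fresh randomness again, draw $\omega_l$ from its conditional law under $\pi_l$ given $(\omega_{l-1},\mb{\gamma}_l)$. The pair $(\omega_l,\mb{\gamma}_l)$ then has law $\pi_l$. After stage $n$, draw the sample point from $\Pb(\cdot\mid\omega_n)$. It has its original distribution, so we have constructed an extension of $\Omega$.

Given $\omega_{l-1}$ and all $m$ Gaussian vectors, the probability of passing to a subcell $\omega_l$ has the form $\kappa_l(\omega_l,\mb{\gamma}^{(l)})$. Hence the probability of reaching $\omega_{l-1}$, given the $m$ vectors, is $\prod_{j<l}\kappa_j(\omega_j,\mb{\gamma}^{(j)})$. By Bayes' rule and the independence of these vectors, the law of $\mb{\gamma}^{(l)}$ given $\omega_{l-1}$ has a density with respect to the Gaussian measure that is proportional to
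\[
\prod_{j<l,\ j\equiv l\ (\mathrm{mod}\ m)}\kappa_j(\omega_j,\cdot).
\]
This product is determined by $\omega_{l-m}$. Therefore $\mi(\mb{\gamma}^{(l)};\omega_{l-1})=\mi(\mb{\gamma}^{(l)};\omega_{l-m})\leq h_{l-m}$, and
\begin{equation}
\E\big\Vert\mb{\gamma}_l-\mb{\gamma}^{(l)}\big\Vert_2^2\leq2h_{l-m}.\label{eq:glue}
\end{equation}

\emph{Step 4: deleting the entries that are not dominated.} Define
\[
z_l(i)=w_l(i)\,\ind\big\{u_l(i)\leq2a(1+|\gamma^{(l)}(i)|)\big\},\qquad
\xi(i)=4a\Big(1+\max_{j\leq m}|\gamma^{(j)}(i)|\Big).
\]
Consider a deleted entry that is not counted in \eqref{eq:stage}. It satisfies
\[
u_l(i)\leq a(1+|\gamma_l(i)|)\leq\tfrac12u_l(i)+a|\gamma_l(i)-\gamma^{(l)}(i)|,
\]
and so $w_l(i)^2\leq16a^24^{-l}|\gamma_l(i)-\gamma^{(l)}(i)|^2$. By \eqref{eq:stage}, \eqref{eq:glue}, and \eqref{eq:hl},
\[
\sum_l\E\norm{\mb{w}_l-\mb{z}_l}_2^2\leq\varepsilon^2+32a^2\sum_l4^{-l}h_{l-m}\leq\varepsilon^2+128a^2\varepsilon^{-2}4^{-m}.
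\]
Choose $m=m(\varepsilon)$ so that the right-hand side is at most $2\varepsilon^2$. Together with \eqref{eq:round}, this proves (i).

Given $\omega_l$, the vectors $\mb{z}_1,\dotsc,\mb{z}_l$ are determined by one bit for each coordinate recorded so far. Hence $\ent(\mb{z}_1,\dotsc,\mb{z}_l)\leq h_l+\log2\sum_{j\leq l}\E n_j$, and (ii) follows from \eqref{eq:hl} and \eqref{eq:round}.

Finally, $|\mb{z}_l|\leq2^{-l}\mb{\xi}$ by construction, and the entries of $\mb{\xi}$ are independent. Treating $t<2$ and $t\geq2$ separately gives $\Pb(1+|\gamma(i)|>t)\leq4\,\Pb(2|\gamma(i)|>t)$. Thus $\Pb(\xi(i)>t)\leq4m\,\Pb(8a|\gamma(i)|>t)$, which proves (iii).
\end{IEEEproof}

\subsection{The upper, lower, and tail bounds}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
We may assume $\beta>0$. Put $E=\E\norm{\mb{X}}_{(S)}$. By \eqref{eq:X}, the claim \eqref{eq:main} reads $E\asymp\sqrt{K}\,V+U$.

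\emph{Step 1: decomposing the worst scene.} For $\sigma=\pm1$, the maximum of $\sigma\mb{x}^\T\mb{X}\mb{x}$ over $\mc{D}_{S,L}$ is nonnegative, since $\mb{X}$ has zero diagonal. The larger of these two maxima is $\norm{\mb{X}}_{(S)}$. Hence there are a fixed sign $\sigma$ and a function $\mb{x}$ of the masks, with values in $\mc{D}_{S,L}$, such that $\sigma\,\E\,\mb{x}^\T\mb{X}\mb{x}\geq E/2$.

Apply Lemma \ref{lem:decomp} to $\mb{x}$. Let $\mc{E}$ be the event that each of $F_1(\mb{\xi})$, $F_2(\mb{\xi})$, and $\norm{\mb{\xi}}_2^2$ is at most $\varepsilon^{-2}$ times its mean. Its complement has probability at most $3\varepsilon^2$. Replace every $\mb{z}_l$ by $\mb{z}_l\ind_{\mc{E}}$, which increases each entropy in (ii) by at most $\log2$. After this change,
\begin{equation}
\big(\E\norm{\mb{x}-\mb{z}}_2^2\big)^{1/2}\leq5\varepsilon,\qquad
\sum_l4^{-l}\,\ent(\mb{z}_1,\dotsc,\mb{z}_l)\leq6\varepsilon^{-2}.\label{eq:budget}
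\end{equation}
Since $|\mb{z}|\leq|\mb{x}|$, we have $|\mb{x}^\T\mb{X}\mb{x}-\mb{z}^\T\mb{X}\mb{z}|\leq2\norm{\mb{X}}_{(S)}\norm{\mb{x}-\mb{z}}_2$. By the Cauchy--Schwarz inequality and (F2), the mean of the right-hand side is at most $C\varepsilon E$. We fix $\varepsilon$ as an absolute constant that makes this at most $E/4$. Then
\begin{equation}
E\leq4\,\big|\E\,\mb{z}^\T\mb{X}\mb{z}\big|.\label{eq:reduce}
\end{equation}
Moreover, by (iii) and Lemma \ref{lem:compare}(a), whenever $\mb{z}\neq\mb{0}$ we have
\begin{equation}
F_1(\mb{\xi})\lesssim V,\qquad F_2(\mb{\xi})\lesssim U,\qquad\norm{\mb{\xi}}_2^2\lesssim L.\label{eq:good}
\end{equation}

\emph{Step 2: the bias of the signs.} Let $J_l=\supp\mb{z}_l$ and $J=\bigcup_lJ_l$, so that $|J|\leq S$. We reveal information in rounds. In round $l$ we first reveal $\mb{z}_l$. We then reveal the numbers $s_{l,i,k}=\ind\{i\in J_l\}\phi_k(i)$ one at a time, in lexicographic order of $(i,k)$. Let $d_{l,i,k}$ be the conditional mean of $s_{l,i,k}$ given everything revealed before it. For $i\in J_l$, put
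\[
\mb{d}_i=(d_{l,i,k})_{k\leq K},\qquad\mb{\eta}_i=\mb{\psi}_i-\mb{d}_i.
\]
For $i\notin J$, put $\mb{d}_i=\mb{\eta}_i=\mb{0}$.

Let $R_l$ be the list of everything revealed in the first $l$ rounds. The sets $J_j$ are disjoint, so each possible value of $R_l$ prescribes $K\sum_{j\leq l}|J_j|$ distinct mask entries. The masks are uniform, so this value has probability at most $2^{-K\sum_{j\leq l}|J_j|}$. Hence
\[
\ent(R_l)\geq K\log2\cdot\E\sum_{j\leq l}|J_j|.
\]
On the other hand, a sign with mean $d$ has entropy at most $\log2-d^2/2$. The chain rule, and the fact that conditioning reduces entropy, give
\[
\ent(R_l)\leq\ent(\mb{z}_1,\dotsc,\mb{z}_l)+\E\sum_{j\leq l}\sum_{i\in J_j}\Big(K\log2-\tfrac12\norm{\mb{d}_i}_2^2\Big).
\]
It follows that $\E\sum_{i\in J_l}\norm{\mb{d}_i}_2^2\leq2\,\ent(\mb{z}_1,\dotsc,\mb{z}_l)$. Define
\[
\Delta:=\sum_i\frac{z(i)^2}{\xi(i)^2}\norm{\mb{d}_i}_2^2.
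\]
By (iii) and \eqref{eq:budget},
\begin{equation}
\E\Delta\leq\sum_l4^{-l}\,\E\sum_{i\in J_l}\norm{\mb{d}_i}_2^2\lesssim1.\label{eq:Delta}
\end{equation}

\emph{Step 3: the upper bound.} Put $\mb{r}_i=\sum_jB_{ij}z(j)\mb{\eta}_j$. Then
\begin{equation}
\mb{z}^\T\mb{X}\mb{z}=\sum_{i\neq j}B_{ij}z(i)z(j)\langle\mb{\eta}_i,\mb{\eta}_j\rangle
+\sum_{i\neq j}B_{ij}z(i)z(j)\langle\mb{d}_i,\mb{d}_j\rangle
+2\sum_iz(i)\langle\mb{d}_i,\mb{r}_i\rangle.\label{eq:three}
\end{equation}
We have $z(i)\eta_i(k)=\sum_lz_l(i)(s_{l,i,k}-d_{l,i,k})$. The summands are martingale differences, because $\mb{z}_l$ is revealed at the start of round $l$. For distinct pixels they occur at distinct times. Hence the first sum in \eqref{eq:three} has mean zero.

The second sum equals $\sum_k\mb{c}_k^\T\mb{D}_{\mb{\xi}}\mb{B}\mb{D}_{\mb{\xi}}\mb{c}_k$, where the vectors $\mb{c}_k$ with entries $z(i)d_i(k)/\xi(i)$ are $S$-sparse. Its absolute value is at most $F_2(\mb{\xi})\Delta$. By \eqref{eq:good} and \eqref{eq:Delta}, this has mean at most $CU$.

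For the third sum we use the method of mixtures \cite{dlPKL}. Let $p_i=\sum_jB_{ij}^2z(j)^2\leq\beta^2$. For fixed $\mb{v}\in\R^K$, the quantity $\langle\mb{v},\mb{r}_i\rangle$ is a sum of martingale differences. The one at time $(l,j,k)$ has conditional range of length at most $2|v(k)B_{ij}z_l(j)|$. Hoeffding's lemma therefore gives
\[
\E\exp\Big(\langle\mb{v},\mb{r}_i\rangle-\tfrac12p_i\norm{\mb{v}}_2^2\Big)\leq1.
\]
Fix $\tau>0$. Restrict the expectation to $\{p_i\leq\tau\}$, replace $p_i$ by $\tau$, and average over $\mb{v}\sim\mc{N}(\mb{0},\mb{I}/\tau)$. The result is
\[
\E\Big[\ind\{p_i\leq\tau\}\exp\big(\norm{\mb{r}_i}_2^2/(4\tau)\big)\Big]\leq2^{K/2}.
\]
One of the $L$ values $\tau=\beta^2/L,2\beta^2/L,\dotsc,\beta^2$ lies in $[p_i,p_i+\beta^2/L]$. Summing over these values and over $i$, we find that
\[
\Lambda:=\max_i\frac{\norm{\mb{r}_i}_2^2}{p_i+\beta^2/L}\quad\text{satisfies}\quad\E e^{\Lambda/4}\leq L^22^{K/2}.
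\]
Since $K\geq\log L$, Jensen's inequality gives $\E\Lambda\leq10K$. Furthermore,
\[
\sum_{i\in J}\xi(i)^2p_i=\sum_{j\in J}z(j)^2\sum_{i\in J}B_{ij}^2\xi(i)^2\leq F_1(\mb{\xi})^2.
\]
Using \eqref{eq:good} and $\beta\leq2V$, we obtain $\sum_{i\in J}\xi(i)^2\norm{\mb{r}_i}_2^2\lesssim\Lambda V^2$. Two applications of the Cauchy--Schwarz inequality now give
\[
\E\Big|\sum_iz(i)\langle\mb{d}_i,\mb{r}_i\rangle\Big|\lesssim V\,\E\sqrt{\Delta\Lambda}\leq V\sqrt{\E\Delta\cdot\E\Lambda}\lesssim\sqrt{K}\,V.
\]
Combining the three estimates with \eqref{eq:reduce} proves $E\lesssim\sqrt{K}\,V+U$.

\emph{Step 4: the lower bound.} Given $\overline{\mb{\phi}}$, the vectors $\mb{\psi}_i$ are independent, and each entry of $\mb{\psi}_i$ has mean $\overline{\phi}(i)/\sqrt{K}$. Thus $\E[\mb{X}\mid\overline{\mb{\phi}}]=\mb{D}_{\overline{\mb{\phi}}}\mb{B}\mb{D}_{\overline{\mb{\phi}}}$, and Jensen's inequality gives $E\geq\E F_2(\overline{\mb{\phi}})$. Bounding the operator norm by the Frobenius norm shows that $F_2(\mb{v})\leq\beta\norm{\mb{v}}_2^2\leq2U\norm{\mb{v}}_2^2$. Lemma \ref{lem:compare}(b) then gives $E\gtrsim U$.

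To treat $V$, we split it into two terms as in \cite{vH}. Let $\beta_j=\max_i|B_{ij}|$, and number the pixels so that $\beta_1\geq\dotsb\geq\beta_L$. Put $R=\max_j\beta_j\sqrt{\log(j+1)}$. The function $\nu_j$ is $\beta_j$-Lipschitz, so Gaussian concentration gives
\[
\Pb\Big(\max_j\big(\nu_j(\mb{\gamma})-\E\nu_j(\mb{\gamma})\big)>tR\Big)\leq\sum_{j\geq1}(j+1)^{-t^2/2}.
\]
Integrating over $t\geq2$ yields
\begin{equation}
V\leq\max_j\E\nu_j(\mb{\gamma})+CR.\label{eq:Vsplit}
\end{equation}

Fix $j$. The products $\langle\mb{\psi}_i,\mb{\psi}_j\rangle$ for $i\neq j$ are independent copies of $\sqrt{K}\,\overline{\phi}(1)$. The norm of a principal submatrix is at least the length of any of its columns, so $E\geq\sqrt{K}\,\E\nu_j(\overline{\mb{\phi}})$. Since $\nu_j(\mb{v})\leq\beta_j\norm{\mb{v}}_2$ and $\E\nu_j(\mb{\gamma})\geq\beta_j/2$, Lemma \ref{lem:compare}(b) gives $E\gtrsim\sqrt{K}\,\E\nu_j(\mb{\gamma})$.

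Next suppose that $\beta_j>0$, and join two pixels $i,i'$ by an edge if $|B_{ii'}|\geq\beta_j$. None of the pixels $1,\dotsc,j$ is isolated, so a spanning forest has $q$ edges with $j/2\leq q<L$. The products $\langle\mb{\psi}_i,\mb{\psi}_{i'}\rangle$ along the edges of a forest are independent, as one sees by removing a leaf at a time. As $S\geq2$, the norm $\norm{\mb{X}}_{(S)}$ dominates every entry of $\mb{X}$ in absolute value. Lemma \ref{lem:compare}(b), applied to $F(\mb{v})=\max_{i\leq q}|v(i)|$, gives
\[
E\geq\beta_j\sqrt{K}\,\E\max_{i\leq q}|\overline{\phi}(i)|\gtrsim\beta_j\sqrt{K}\,\E\max_{i\leq q}|\gamma(i)|\gtrsim\beta_j\sqrt{K\log(j+1)}.
\]
By \eqref{eq:Vsplit} we conclude that $E\gtrsim\sqrt{K}\,V$. This completes the proof of \eqref{eq:main}.

\emph{Step 5: the tail bound.} Apply (F4) to the stacked masks and the matrices $\pm\mb{I}_K\otimes\mb{D}_{\mb{x}}\mb{B}\mb{D}_{\mb{x}}$ with $\mb{x}\in\mc{D}_{S,L}$. Their norms are at most $\beta$, and $Z=\norm{\mb{X}}_{(S)}$. We have
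\[
Y^2=\sup_{\mb{x}\in\mc{D}_{S,L}}\sum_jx(j)^2\Big\Vert\sum_iB_{ij}x(i)\mb{\psi}_i\Big\Vert_2^2
\leq\sup_{\mb{w}\in\mc{W}}\Big\Vert\sum_iw(i)\mb{\psi}_i\Big\Vert_2^2,
\]
where $\mc{W}=\{(B_{ij}x(i))_{i\leq L}:\mb{x}\in\mc{D}_{S,L},\ j\in\supp\mb{x}\}$. Every $\mb{w}\in\mc{W}$ satisfies $\norm{\mb{w}}_2\leq\beta$ and $\langle\mb{w},\mb{\gamma}\rangle\leq F_1(\mb{\gamma})$. Hence (F2) and (F3) give $(\E Y^2)^{1/2}\lesssim\beta\sqrt{K}+V$. With probability at least $1-e^{-t}$ we therefore have
\[
K\delta_S\lesssim\sqrt{K}\,V+U+\beta\sqrt{Kt}+V\sqrt{t}+\beta t.
\]
For $t\leq K$ this implies \eqref{eq:tail}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:explicit}}

We use the matrix Laplace transform bound \cite[Theorem 3.6.1]{Tropp}. It states that independent random symmetric matrices $\mb{Z}_i$ satisfy
\[
\E\,\lambda_{\max}\Big(\sum_i\mb{Z}_i\Big)\leq\frac1s\log\operatorname{tr}\exp\Big(\sum_i\log\E e^{s\mb{Z}_i}\Big)
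\]
for every $s>0$ at which the right-hand side is defined. We also set
\[
M:=\max_{|T|\leq S}\Big\Vert\sum_{i\in T}\gamma(i)^2\mb{g}_i\mb{g}_i^\T\Big\Vert=\norm{\mb{D}_{\mb{\gamma}}(\mb{B}+\mb{I})\mb{D}_{\mb{\gamma}}}_{(S)}.
\]
Testing the first expression on $\mb{g}_j$ shows that $F_1(\mb{\gamma})^2\leq M$ and $\norm{\mb{\gamma}}_\infty^2\leq M$. Every $S\times S$ principal submatrix of $\mb{D}_{\mb{\gamma}}\mb{B}\mb{D}_{\mb{\gamma}}$ is thus a difference of two positive semidefinite matrices of norm at most $M$. Hence $F_2(\mb{\gamma})\leq M\leq F_2(\mb{\gamma})+\norm{\mb{\gamma}}_\infty^2$. Taking expectations, we get
\begin{equation}
\max\{V^2,U\}\leq\E M\leq U+C\log L.\label{eq:M}
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:explicit}]
For every $\tau\geq0$,
\[
M\leq\tau\rho_S^2+\Big\Vert\sum_{i=1}^L\mb{Z}_i\Big\Vert,\qquad\text{where}\quad\mb{Z}_i=(\gamma(i)^2-\tau)_+\,\mb{g}_i\mb{g}_i^\T.
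\]
Since $\mb{g}_i\mb{g}_i^\T$ is a projection and $\E e^{\gamma(i)^2/4}=\sqrt2$, we have
\[
\log\E e^{\mb{Z}_i/4}=\Big(\log\E e^{(\gamma(i)^2-\tau)_+/4}\Big)\mb{g}_i\mb{g}_i^\T\preccurlyeq\sqrt2\,e^{-\tau/4}\mb{g}_i\mb{g}_i^\T.
\]
Apply the Laplace transform bound with $s=1/4$ on the span of the $\mb{g}_i$, whose dimension is at most $L$. This gives $\E M\leq\tau\rho_S^2+4\sqrt2\,e^{-\tau/4}\rho^2+4\log L$. With $\tau=4\log(\rho^2/\rho_S^2)$ we obtain
\[
\E M\leq6\rho_S^2\log\frac{e\rho^2}{\rho_S^2}+4\log L.
\]
The first assertion now follows from \eqref{eq:M} and Theorem \ref{thm:main}, with $t=c\delta^2K$.

For the converse, divide the pixels into $N=L/b$ blocks of size $b$, and let each sensor sum one block. Then $\rho^2=b$ and $\rho_S^2=s:=\min\{S,b\}\geq2$. We have $B_{ij}=1$ for distinct pixels in the same block, and $B_{ij}=0$ otherwise. Thus $F_1(\mb{\gamma})\geq\norm{\mb{\gamma}}_\infty$, which gives $V^2\gtrsim\log L$.

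In addition, $\nu_1(\mb{\gamma})$ is the Euclidean norm of the $s-1$ largest in magnitude among $b-1$ independent Gaussian variables. Form $s-1$ disjoint groups of $\lfloor(b-1)/(s-1)\rfloor$ of these variables, and keep the largest one from each group. By Jensen's inequality, $V\geq\E\nu_1(\mb{\gamma})\gtrsim\sqrt{s\log(eb/s)}$. Now \eqref{eq:Kstar} gives $K_\star(\delta)\gtrsim\delta^{-2}(s\log(eb/s)+\log L)$, which matches \eqref{eq:explicit}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:sensors}}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sensors}]
By \eqref{eq:Kstar} and \eqref{eq:M}, we have $K_\star(\delta)\gtrsim\log L+\E M$. For \eqref{eq:sensors} it therefore suffices to show that $\E M\gtrsim S\lambda^2/(N+\lambda)$.

If $L<16S$, then $\lambda\asymp1$. Taking the trace for one fixed set $T$ of size $S$ gives $\E M\geq S/N$, as required.

Suppose now that $L\geq16S$. Let $q=2\sqrt{S/L}\leq1/2$, and define $t$ by $\Pb(|\gamma(1)|\geq t)=q$. Then $t^2\asymp\log(1/q)\asymp\lambda$. Let $\mb{f}$ be standard Gaussian in $\R^N$. For each $i$, with probability at least $q/2$, we have $|\langle\mb{f},\mb{g}_i\rangle|\geq t$ while the component of $\mb{f}$ orthogonal to $\mb{g}_i$ has squared length at most $2N$. Some realization of $\mb{f}$ has this property for a set $J$ of at least $Lq/2$ pixels. Normalizing it, we obtain a unit vector $\mb{v}$ with
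\[
\langle\mb{v},\mb{g}_i\rangle^2\geq\frac{t^2}{t^2+2N}\qquad\text{for all }i\in J.
\]
The number of $i\in J$ with $|\gamma(i)|\geq t$ is binomial with mean at least $Lq^2/2=2S$. By Chernoff's bound it is at least $S$ with probability at least $1-e^{-S/4}\geq1/3$. On that event, let $T$ consist of $S$ such pixels and test the matrix in the definition of $M$ on $\mb{v}$. This gives
\[
\E M\geq\frac{St^4}{3(t^2+2N)}\gtrsim\frac{S\lambda^2}{N+\lambda}.
\]

For the second assertion, let $\mb{G}$ consist of independent uniform signs. Fact (F3) and the standard estimate $\E\sup_{\mb{x}\in\mc{D}_{S,L}}\langle\mb{x},\mb{\gamma}\rangle\lesssim\sqrt{S\lambda}$ show that some realization has $\rho_S^2\lesssim1+S\lambda/N$. Dividing the pixels into $\lceil L/S\rceil$ sets of size at most $S$ gives $\rho^2\leq\lceil L/S\rceil\rho_S^2$. Since also $\rho_S^2\leq S$, we obtain
\[
\rho_S^2\log\frac{e\rho^2}{\rho_S^2}\leq2\lambda\rho_S^2\lesssim\lambda\min\Big\{S,\,1+\frac{S\lambda}{N}\Big\}\lesssim\log L+\frac{S\lambda^2}{N+\lambda}.
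\]
Theorem \ref{thm:explicit} completes the proof.
\end{IEEEproof}

\end{document}
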